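\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{\large\bfseries The Eigensystem Estimation Effect in Kernel Specification Tests:\\ A Short Proof from One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Li and Song (2025) show that estimating the eigensystem of the kernel has a negligible effect on each directional component of the Kernel Conditional Moment (KCM) statistic under the null hypothesis, and an asymptotically Gaussian effect under a fixed alternative. We give a short, self-contained proof of this theorem. A classical block elimination expresses the empirical eigenfunction exactly in terms of a regression coefficient. The textbook argument for least squares then applies: a law of large numbers, continuity of the inverse, and the scalar central limit theorem. No perturbation expansion, preliminary bound on the eigenfunction, or convergence rate for the empirical operator is needed, and the kernel may be unbounded. The same equation gives their finite-sample eigengap bound with an explicit constant.
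\end{abstract}

\noindent\textbf{Keywords:} Empirical eigenfunction; Reproducing kernel Hilbert space; Schur complement; Specification test; Truncation

\section{Introduction}
\label{sec:intro}

Let a real response $Y$ and a covariate $X\in\mathbb{R}^d$ be related by the parametric regression
\[
Y=\mathcal{M}_{\theta_0}(X)+\varepsilon .
\]
The null hypothesis of correct specification is $\E(\varepsilon\mid X)=0$ a.s. Tests in the tradition of \citet{bierens} check whether $\varepsilon$ is orthogonal to a large family of functions of $X$. The \textit{Kernel Conditional Moment} (KCM) test of \citet{muandet} takes this family from the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Its statistic is a sum of squared \textit{directional components}:
\[
nT_n=\frac1n\sum_{\alpha,\beta=1}^n\varepsilon_\alpha k(x_\alpha,x_\beta)\varepsilon_\beta
=\sum_{j=1}^n\Big(\frac1{\sqrt n}\sum_{\alpha=1}^n\varepsilon_\alpha\hat e_j(x_\alpha)\Big)^2 .
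\]
Here $\hat e_j$ is the $j$-th eigenfunction of the empirical covariance operator $\hat\Sigma$ of the kernel. It estimates the eigenfunction $e_j$ of the population operator $\Sigma$, so the $j$-th component contains the \textit{estimation effect}
\begin{equation}
\label{eq:effect}
R_{n,j}=\frac1{\sqrt n}\sum_{\alpha=1}^n\varepsilon_\alpha\,(\hat e_j-e_j)(x_\alpha).
\end{equation}
The main theorem of \citet[Theorem~2]{cls}, henceforth CLS, states that $R_{n,j}=o_p(1)$ under the null, and that $R_{n,j}$ converges in law to an explicit Gaussian series under a fixed alternative. As in that theorem, $\theta_0$ is treated as known.

The proof in CLS imports a first-order eigenfunction expansion with quadratic remainder \citep[Theorem~5.1.8]{hsing} and a concentration inequality for $\hat\Sigma$ \citep{zwald}, and then takes limits in an infinite series term by term. The theorem can also be derived from the limit theory of principal components in Hilbert space, which goes back to \citet{dauxois}. Recent work on that theory also proceeds through expansions with remainder: \citet{holzmann} combine one with the functional delta method, and \citet{bae} prove sharper, weighted versions. The most elementary route known to us is that of \citet{kokoszka}. It writes the $i$-th coordinate of $\hat e_j$ as $\ip{e_i}{(\hat\Sigma-\Sigma)\hat e_j}/(\hat\lambda_j-\lambda_i)$, where $\lambda_i$ and $\hat\lambda_j$ are eigenvalues of $\Sigma$ and $\hat\Sigma$. It then replaces $\hat e_j$ and $\hat\lambda_j$ in this expression by their limits, using root-$n$ bounds obtained beforehand as in \citet[Chapter~4]{bosq}.

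In this paper we solve for the eigenfunction instead. Rescale $\hat e_j$ to the form $e_j+b$ with $b\perp e_j$. The part of the eigenvalue equation orthogonal to $e_j$ is then a linear equation
\[
\hat B\,b=z ,
\]
in which $\hat B$ converges to an invertible operator and $z$ is an average of centered i.i.d.\ vectors. This is the form of the equation satisfied by the error of a least squares estimator, and it can be handled in the same way.

The equation itself is old. It is the eigenvector formula of the Feshbach--Schur method \citep[Theorem~1.2(d)]{dusson}, and it is also the closed form of the total least squares estimator \citep{golub}. In spiked covariance models the same elimination separates signal from noise coordinates, after which a perturbation expansion is applied to the signal block \citep{paul,johnstone}. Our contribution is the observation that elimination along the single vector $e_j$ is enough to prove the theorem of CLS.

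This removes three steps from the arguments described above. First, $\hat B$ and $z$ do not involve $\hat e_j$. Hence no preliminary bound on $\hat e_j-e_j$, such as the sine-theta inequality of \citet[Lemma~4.3]{bosq}, is required. Second, the operator $\hat\Sigma$ and its eigenvalue need only be consistent. We use no rate, concentration inequality or central limit theorem for either, and so do not need $\E k(X,X)^2<\infty$. Third, $R_{n,j}$ is reduced to one sum of real i.i.d.\ variables. This covers both hypotheses at once, and the limit in $n$ is never exchanged with an infinite sum.

Section~\ref{sec:rkhs} sets up the operators. Section~\ref{sec:effect} states the exact formula, the main theorem and the finite-sample bound. Section~\ref{sec:truncation} treats the truncated statistic, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:facts} lists the textbook facts we use, and Appendix~\ref{app:proofs} contains the proofs. The whole proof of the main theorem is in Sections~\ref{pf:exact}--\ref{pf:main}.

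We work under two assumptions. Let $\lambda_i$ be the positive eigenvalues, and $\phi_i$ the orthonormal eigenfunctions, of the integral operator $L_kf=\E[k(\cdot,X)f(X)]$ on $L_2(\mathbb{P})$, where $\mathbb{P}$ is the law of $X$.

\begin{assumption}
\label{as:kernel}
The pairs $(x_\alpha,\varepsilon_\alpha)$ are i.i.d.\ copies of $(X,\varepsilon)$. The kernel is continuous, symmetric and positive definite, with $\E k(X,X)<\infty$. The eigenvalues are simple: $\lambda_1>\lambda_2>\cdots>0$.
\end{assumption}

\begin{assumption}
\label{as:moment}
(i) $\E[|\varepsilon|\,k(X,X)^{1/2}]<\infty$. (ii) For the fixed index $j$ under study, $\E[k(X,X)\phi_j(X)^2]<\infty$.
\end{assumption}

These assumptions cover the setting of CLS. Assumption~\ref{as:moment}(i) says that $\E[\varepsilon k(X,\cdot)]$ exists as a Bochner integral, which is how they formulate the testing problem. The two moment conditions on the kernel hold whenever $\sup_xk(x,x)<\infty$, a hypothesis that enters their proof through their Lemma~4.\footnote{Continuity and simple eigenvalues alone would not suffice. Let $X$ be symmetric and integer-valued with $\E X^2=1$ and $\E X^4=\infty$. Complete $\phi_1(x)=|x|$ and $\phi_2(x)=x$ to an orthonormal basis of $L_2(\mathbb{P})$, and take $k(s,t)=\sum_i2^{-i}\phi_i(s)\phi_i(t)$ on the support of $X$ and $\varepsilon=X$. Then $\mathrm{Var}(\phi_2(X)\phi_1(X))=\infty$, and the limit in \eqref{eq:limit} below is undefined for $j=1$.} We do not use their assumptions that $k$ is integrally strictly positive definite and that $\mathcal{M}_\theta$ is smooth.

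All Hilbert spaces are real. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\mathrm{HS}}$ for the operator and Hilbert--Schmidt norms, $I$ for the identity, and $f\otimes g$ for the map $h\mapsto\ip{g}{h}f$. For random vectors, $o_p$ and $O_p$ refer to the norm.

\section{Background on the RKHS}
\label{sec:rkhs}

This section fixes notation for standard objects; see \citet{rosasco} for a fuller account. Put $k_x=k(x,\cdot)$, and let $\cH$ be the closed span in the RKHS of the $k_x$ with $x$ in the support of $\mathbb{P}$. Since $k$ is continuous, $\cH$ is separable and consists of continuous functions. For $f\in\cH$,
\begin{equation}
\label{eq:reproducing}
f(x)=\ip{f}{k_x},\qquad \|k_x\|^2=k(x,x),\qquad f(x)^2\le k(x,x)\|f\|^2 .
\end{equation}
Define
\[
\Sigma=\E[k_X\otimes k_X],\qquad
\hat\Sigma=\frac1n\sum_{\alpha=1}^nk_{x_\alpha}\otimes k_{x_\alpha},\qquad
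m=\E[\varepsilon k_X],\qquad
\hat m=\frac1n\sum_{\alpha=1}^n\varepsilon_\alpha k_{x_\alpha}.
\]
As $\|k_x\otimes k_x\|_{\mathrm{HS}}=k(x,x)$, the operator $\Sigma$ is Hilbert--Schmidt. It acts on $\cH$ as $L_k$ does, and $\ip{f}{\Sigma h}=\E[f(X)h(X)]$. It is injective, because $\E f(X)^2=0$ forces $f$ to vanish on the support, and hence to be orthogonal to $\cH$. The functions $e_i=\sqrt{\lambda_i}\,\phi_i$ therefore form an orthonormal basis of $\cH$, with $\Sigma e_i=\lambda_ie_i$.

Let $\{\hat e_i\}$ be an orthonormal eigenbasis of $\hat\Sigma$ with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots\ge0$. As in CLS, signs are chosen so that $\ip{\hat e_i}{e_i}\ge0$. By \eqref{eq:reproducing},
\begin{equation}
\label{eq:inner}
T_n=\|\hat m\|^2,\qquad R_{n,j}=\ip{\hat m}{\sqrt n\,(\hat e_j-e_j)} .
\end{equation}

\section{The Estimation Effect from a Linear Equation}
\label{sec:effect}

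We begin with a deterministic statement. Let $\cT$ and $\hat\cT$ be compact, self-adjoint, nonnegative operators on a Hilbert space. Let $\lambda_j$ and $\hat\lambda_j$ be their $j$-th largest eigenvalues, with unit eigenvectors satisfying $\ip{\hat e_j}{e_j}\ge0$. Put
\[
\Delta=\hat\cT-\cT,\qquad \eta_j=\tfrac12\inf_{i\ne j}|\lambda_j-\lambda_i|,\qquad \delta_j=\|\Delta\|_{\op}/\eta_j ,
\]
where $i$ runs through a full orthonormal eigenbasis $\{e_i\}$ of $\cT$, and suppose that $\eta_j>0$. Let $Q=I-e_j\otimes e_j$ be the projection onto $e_j^\perp$. Define two operators on $e_j^\perp$, and one vector in it, by
\[
B=(\lambda_jI-\cT)\big|_{e_j^\perp},\qquad
\hat B=Q(\hat\lambda_jI-\hat\cT)\big|_{e_j^\perp},\qquad
z=Q\hat\cT e_j .
\]
The operator $B$ is diagonal with entries $\lambda_j-\lambda_i$, $i\ne j$. It is thus self-adjoint and invertible, with $\|B^{-1}\|_{\op}=1/(2\eta_j)$.

\begin{proposition}
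\label{prop:exact}
We have $\|\hat B-B\|_{\op}\le2\|\Delta\|_{\op}$. If $\delta_j<1$, then $\hat B$ is invertible and, with $b=\hat B^{-1}z$,
\begin{equation}
\label{eq:exact}
\hat e_j=\frac{e_j+b}{\|e_j+b\|},\qquad\text{so that}\qquad \|\hat e_j-e_j-b\|\le\tfrac12\|b\|^2 .
\end{equation}
\end{proposition}

\begin{remark}
For $\cT=\Sigma$ and $\hat\cT=\hat\Sigma$, put $Z_\alpha=Qk_{x_\alpha}$. Then
\[
-b=\Big(\frac1n\sum_{\alpha=1}^nZ_\alpha\otimes Z_\alpha-\hat\lambda_jI\Big)^{-1}\frac1n\sum_{\alpha=1}^nZ_\alpha\,e_j(x_\alpha).
\]
This is the coefficient in a ridge regression of $e_j(x_\alpha)$ on $Z_\alpha$ with penalty $-\hat\lambda_j$. Its population value is zero because $Q\Sigma e_j=0$.
\end{remark}

\subsection{Asymptotic Analysis}

In this subsection $\cT=\Sigma$ and $\hat\cT=\hat\Sigma$. The least squares argument gives the following linear representation.

\begin{lemma}
\label{lem:linear}
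Under Assumptions~\ref{as:kernel} and~\ref{as:moment}(ii), $\sqrt n\,z=O_p(1)$ and
\[
\sqrt n\,(\hat e_j-e_j)=B^{-1}\sqrt n\,z+o_p(1).
\]
\end{lemma}

Taking the inner product with $\hat m$ gives the main result. Parts (a) and (b) are Theorem~2 of CLS.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:kernel} and~\ref{as:moment} hold, and put $g=B^{-1}Qm$. Then
\begin{equation}
\label{eq:iid}
R_{n,j}=\frac1{\sqrt n}\sum_{\alpha=1}^ng(x_\alpha)e_j(x_\alpha)+o_p(1)\dto\mathcal{N}\big(0,\E[g(X)^2e_j(X)^2]\big).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] Under the null hypothesis, $R_{n,j}=o_p(1)$.
\item[(b)] Under a fixed alternative, $R_{n,j}=O_p(1)$ and
\begin{equation}
\label{eq:limit}
R_{n,j}\dto\sqrt{\lambda_j}\sum_{i\ne j}\frac{\lambda_i}{\lambda_j-\lambda_i}\,\E[\varepsilon\phi_i(X)]\,W_{ij}.
\end{equation}
Here $(W_{ij})_{i\ne j}$ is a centered Gaussian sequence with $\mathrm{Cov}(W_{ij},W_{lj})=\E[\phi_i(X)\phi_l(X)\phi_j(X)^2]$, and the series converges in mean square.
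\end{enumerate}
\end{theorem}

\begin{remark}
The statement in CLS records the variances $\mathrm{Var}(W_{ij})=\mathrm{Var}(\phi_i(X)\phi_j(X))$. The covariances are also needed to determine the law of the series. Those given above are the ones implicit in their proof, where $W_{ij}$ is the limit of $n^{-1/2}\sum_\alpha\phi_i(x_\alpha)\phi_j(x_\alpha)$.
\end{remark}

\subsection{Finite-Sample Analysis}

The finite-sample discussion in CLS rests on their Theorem~1, which they quote from \citet{hsing}. It is not needed for Theorem~\ref{thm:main}, but it too follows from Proposition~\ref{prop:exact}, on the whole range $\delta_j<1$. Return to general $\cT$ and $\hat\cT$, and put
\[
\cP_i=e_i\otimes e_i,\qquad \mathcal{D}_j=\sum_{i\ne j}(\lambda_i-\lambda_j)^{-1}\cP_i=-B^{-1}Q .
\]

\begin{theorem}
\label{thm:finite}
If $\hat\lambda_j\ne\lambda_i$ for all $i\ne j$, then
\begin{equation}
\label{eq:coordinates}
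\hat e_j-e_j=\sum_{i\ne j}(\hat\lambda_j-\lambda_i)^{-1}\cP_i\Delta\hat e_j+\cP_j(\hat e_j-e_j).
\end{equation}
If $\delta_j<1$, then
\begin{equation}
\label{eq:finite}
\|e_j-\hat e_j-\mathcal{D}_j\Delta e_j\|\le\Psi(\delta_j)\,\delta_j^2,\qquad \Psi(\delta)=(1-\delta)^{-2}.
\end{equation}
\end{theorem}

Bounds that are sharper when the spectrum decays quickly are given by \citet[Theorem~3.8]{bae}.

\begin{remark}
The pointwise expansion in Lemma~1 of CLS is a special case. Take $\cT=\Sigma$ and $\hat\cT=\hat\Sigma$, and suppose that $\E k(X,X)^2<\infty$. Independence gives $\E\|\Delta\|_{\mathrm{HS}}^2\le\E k(X,X)^2/n$, so $\delta_j^2=O_p(n^{-1})$. By \eqref{eq:finite} and \eqref{eq:reproducing}, for every $x$,
\[
(\hat e_j-e_j)(x)=\sqrt{\lambda_j}\sum_{i\ne j}\frac{\lambda_i}{\lambda_j-\lambda_i}\Big(\frac1n\sum_{\alpha=1}^n\phi_i(x_\alpha)\phi_j(x_\alpha)\Big)\phi_i(x)+O_p(n^{-1}).
\]
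\end{remark}

\section{The Truncated Statistic}
\label{sec:truncation}

Because directions with small eigengaps are poorly estimated, CLS propose keeping only the first $J\le n$ components:
\[
nT_{n,J}=\sum_{j=1}^J\ip{\sqrt n\,\hat m}{\hat e_j}^2 .
\]
Their Corollary~1 gives the null limit of $nT_n$, a weighted sum of squared normals as in \citet{muandet}, and they state that truncation at a growing level does not change it. Their proof of the corollary sums the estimation effects over $j$ using $\inf_{i\ne l}|\lambda_i-\lambda_l|>0$, which fails for an infinite sequence $\lambda_i\to0$. Bessel's inequality makes this summation unnecessary.

\begin{corollary}
\label{cor:null}
Let the null hypothesis hold, let Assumptions~\ref{as:kernel} and~\ref{as:moment} hold for every $j$, and let $\E[\varepsilon^2k(X,X)]<\infty$. For any deterministic $J(n)\le n$ with $J(n)\to\infty$, both $nT_n$ and $nT_{n,J(n)}$ converge in law to $\sum_j\lambda_jW_j^2$. Here $(W_j)$ is a centered Gaussian sequence with $\mathrm{Cov}(W_i,W_j)=\E[\varepsilon^2\phi_i(X)\phi_j(X)]$.
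\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Up to normalization, the error of an empirical eigenfunction solves the linear equation $\hat Bb=z$. This accounts for both findings of CLS.
\begin{enumerate}
\item In large samples, the estimation effect is a normalized i.i.d.\ sum whose terms are linear in $m=\E[\varepsilon k_X]$. It is therefore asymptotically normal, and it vanishes under the null, where $m=0$.
\item In finite samples, the local eigengap enters through $\|B^{-1}\|_{\op}=1/(2\eta_j)$, and their condition $\delta_j<1$ guarantees that $\hat B$ is invertible.
\end{enumerate}
Like the theorem it reproves, Theorem~\ref{thm:main} concerns a fixed index $j$. Letting $j$ grow with $n$ in this argument would require a rate for $\hat B-B$ relative to the shrinking gap.

\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Standard Facts}
\label{app:facts}

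Besides the spectral theorem, the classical central limit theorem and Slutsky's lemma, the proof of Theorem~\ref{thm:main} uses three textbook facts.

\begin{enumerate}
\item[(F1)] \textit{Max--min formula.} The $j$-th largest eigenvalue of a compact, self-adjoint, nonnegative operator $\cT$ is $\max_{\dim V=j}\min_{f\in V,\,\|f\|=1}\ip{f}{\cT f}$ \citep[Chapter~4]{hsing}.

\item[(F2)] \textit{Continuity of the inverse.} If $B$ has a bounded inverse and $\|A-B\|_{\op}<1/\|B^{-1}\|_{\op}$, then $A$ has a bounded inverse. Moreover $A^{-1}\to B^{-1}$ as $A\to B$ in operator norm. Both statements follow from the geometric series.

\item[(F3)] \textit{Law of large numbers.} If $\xi_1,\xi_2,\dots$ are i.i.d.\ in a separable Hilbert space and $\E\|\xi_1\|<\infty$, then $n^{-1}\sum_{\alpha\le n}\xi_\alpha\to\E\xi_1$ in norm, almost surely \citep[Chapter~2]{bosq}.
\end{enumerate}

\section{Proofs}
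\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{pf:exact}

On unit vectors, the quadratic forms of $\cT$ and $\hat\cT$ differ by at most $\|\Delta\|_{\op}$, so (F1) gives $|\hat\lambda_j-\lambda_j|\le\|\Delta\|_{\op}$. Hence $\hat B-B=\big((\hat\lambda_j-\lambda_j)I-Q\Delta\big)|_{e_j^\perp}$ has norm at most $2\|\Delta\|_{\op}$. If $\delta_j<1$, this is less than $2\eta_j=1/\|B^{-1}\|_{\op}$, and $\hat B$ is invertible by (F2).

Write $\hat e_j=ce_j+v$ with $c\ge0$ and $v\perp e_j$. Applying $Q$ to $(\hat\lambda_jI-\hat\cT)\hat e_j=0$ gives
\[
\hat Bv=cz .
\]
Thus $\hat e_j=c(e_j+b)$, and taking norms gives $c=1/\|e_j+b\|$. The distance from $e_j+b$ to its normalization is $\sqrt{1+\|b\|^2}-1\le\|b\|^2/2$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}
\label{pf:linear}

The vector
\begin{equation}
\label{eq:z}
z=Q\hat\Sigma e_j=\frac1n\sum_{\alpha=1}^ne_j(x_\alpha)\,Qk_{x_\alpha}
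\end{equation}
is an average of i.i.d.\ terms with mean $Q\Sigma e_j=0$. Their second moment is at most $C_j=\E[k(X,X)e_j(X)^2]$, which is finite by Assumption~\ref{as:moment}(ii). Hence $\E\|z\|^2\le C_j/n$ and $\sqrt n\,z=O_p(1)$.

By (F3) in the space of Hilbert--Schmidt operators, $\|\Delta\|_{\op}\to0$ a.s. So, almost surely, Proposition~\ref{prop:exact} applies for all large $n$, and $\hat B^{-1}\to B^{-1}$ by (F2). Therefore
\[
\sqrt n\,b=\hat B^{-1}\sqrt n\,z=B^{-1}\sqrt n\,z+o_p(1)=O_p(1).
\]
By \eqref{eq:exact}, $\sqrt n\,(\hat e_j-e_j)$ differs from $\sqrt n\,b$ by at most $\sqrt n\,\|b\|^2/2=o_p(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

By (F3) and Assumption~\ref{as:moment}(i), $\hat m\to m$. Since $B^{-1}$ is self-adjoint on $e_j^\perp$, equation \eqref{eq:inner} and Lemma~\ref{lem:linear} give
\[
R_{n,j}=\ip{m}{B^{-1}\sqrt n\,z}+o_p(1)=\sqrt n\,\ip{g}{z}+o_p(1).
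\]
By \eqref{eq:z} and $Qg=g$, we have $\ip{g}{z}=n^{-1}\sum_\alpha g(x_\alpha)e_j(x_\alpha)$. These i.i.d.\ terms are centered and square integrable, because those in \eqref{eq:z} are. The scalar central limit theorem gives \eqref{eq:iid}, and hence $R_{n,j}=O_p(1)$. Under the null, $m=0$ and so $g=0$, which proves (a).

For (b), it remains to check that the series in \eqref{eq:limit} has the normal law in \eqref{eq:iid}. Since $\ip{m}{e_i}=\sqrt{\lambda_i}\,\E[\varepsilon\phi_i(X)]$, the expansion of $g$ in $\cH$ is
\[
g=\sum_{i\ne j}\frac{\ip{m}{e_i}}{\lambda_j-\lambda_i}\,e_i=\sum_{i\ne j}a_i\phi_i,
\qquad a_i=\frac{\lambda_i}{\lambda_j-\lambda_i}\,\E[\varepsilon\phi_i(X)] .
\]
By \eqref{eq:reproducing}, $\E[f(X)^2e_j(X)^2]\le C_j\|f\|^2$ for all $f\in\cH$. Hence each $\phi_i(X)\phi_j(X)$ is square integrable, and
\[
g(X)e_j(X)=\sqrt{\lambda_j}\sum_{i\ne j}a_i\,\phi_i(X)\phi_j(X)\quad\text{in mean square}.
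\]
The sequences $(W_{ij})_{i\ne j}$ and $(\phi_i(X)\phi_j(X))_{i\ne j}$ are centered and have the same covariances. So $\sqrt{\lambda_j}\sum_{i\ne j}a_iW_{ij}$ also converges in mean square, and its sum has variance $\E[g(X)^2e_j(X)^2]$. As a mean-square limit of centered normal variables, the sum is centered normal. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Applying $\cP_i$ to $(\hat\lambda_jI-\cT)\hat e_j=\Delta\hat e_j$ gives $(\hat\lambda_j-\lambda_i)\cP_i\hat e_j=\cP_i\Delta\hat e_j$. Thus \eqref{eq:coordinates} is the expansion of $\hat e_j-e_j$ in the basis $\{e_i\}$.

Now let $\delta=\delta_j<1$. Since $z=Q\Delta e_j$, we have $B^{-1}z=-\mathcal{D}_j\Delta e_j$ and $\|B^{-1}z\|\le\delta/2$. From $\hat Bb=z$,
\[
\|b-B^{-1}z\|=\|B^{-1}(B-\hat B)b\|\le\delta\|b\| .
\]
It follows that $\|b\|\le\delta/(2(1-\delta))$. By \eqref{eq:exact},
\[
\|\hat e_j-e_j-B^{-1}z\|\le\delta\|b\|+\tfrac12\|b\|^2
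\le\frac{\delta^2}{2(1-\delta)}+\frac{\delta^2}{8(1-\delta)^2}\le\frac{\delta^2}{(1-\delta)^2},
\]
which is \eqref{eq:finite}. \qed

\subsection{Proof of Corollary~\ref{cor:null}}

Put $S_{n,j}=\ip{\sqrt n\,\hat m}{e_j}=n^{-1/2}\sum_\alpha\varepsilon_\alpha e_j(x_\alpha)$, whose terms are centered under the null, and put $V_{n,L}=\sum_{j\le L}S_{n,j}^2$. For fixed $L$, the multivariate central limit theorem gives $V_{n,L}\dto\sum_{j\le L}\lambda_jW_j^2$. By Theorem~\ref{thm:main}(a), $\ip{\sqrt n\,\hat m}{\hat e_j}=S_{n,j}+o_p(1)$ for each $j$. Once $J(n)\ge L$, Bessel's inequality and Parseval's identity give
\[
V_{n,L}+o_p(1)=nT_{n,L}\le nT_{n,J(n)}\le nT_n=V_{n,L}+\sum_{j>L}S_{n,j}^2 .
\]
The tails $\sum_{j>L}S_{n,j}^2$ and $\sum_{j>L}\lambda_jW_j^2$ both have mean $r_L=\sum_{j>L}\E[\varepsilon^2e_j(X)^2]$. This does not depend on $n$, and $r_L\to0$ because $r_0=\E[\varepsilon^2k(X,X)]<\infty$. Hence $\sum_{j\le L}\lambda_jW_j^2\to\sum_j\lambda_jW_j^2$ in mean. If $U_n$ denotes either statistic, Markov's inequality also gives
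\[
\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\big(|U_n-V_{n,L}|>t\big)=0\qquad\text{for every }t>0 .
\]
The convergence of $V_{n,L}$ for each $L$, the convergence of its limit as $L\to\infty$, and the last display together imply $U_n\dto\sum_j\lambda_jW_j^2$ \citep[Theorem~3.2]{billingsley}. \qed

\end{document}
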